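# Decomposition of Integer Matrices with Bounded Entries: Additive Approximation and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decompositions of an $M\times N$ matrix with entries in $\{0,\dots,h\}$ into a weighted sum of consecutive ones matrices, without constraints between the rows. This models the sequencing of a multileaf collimator with $h$ intensity levels. We give an algorithm with running time $2^{O(\sqrt h)}MN(\log MN)^{O(1)}$ that respects any feasible bound on the decomposition time and exceeds the smallest cardinality possible under that bound by only $O(h^2\log N)$. Under the Exponential Time Hypothesis (ETH) both bounds are nearly best possible, already for two rows: the factor $2^{O(\sqrt h)}$ cannot be replaced by $2^{o(\sqrt h)}$, and within this running time the error cannot be brought below a constant times $h^2$. The exact problem is $W[1]$-hard with respect to $h$ and, under ETH, cannot be solved in time $f(h)N^{o(h)}$. We also show that the worst case cardinality over all matrices with $N$ columns is $(1+\frac12+\dots+\frac1h)N/2+O(h^3)$, by proving a conjecture of Biedl, Durocher, Hoos, Luan, Saia and Young.

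**Keywords:** Consecutive ones property, multileaf collimator sequencing, additive approximation, integrality gap, parameterized complexity.

# 1 Introduction

**Definition 1.1.** A **C1 matrix** is a binary matrix in which the ones of each row form an interval, possibly empty. A **decomposition** of a non-negative integer $M\times N$ matrix $A=(a_{mn})$ is a representation

$$A=\sum_{k=1}^{K}\alpha_kY^k \tag{1}$$

with positive integers $\alpha_k$ and C1 matrices $Y^k$. Its **decomposition time** is $DT=\sum_k\alpha_k$ and its **decomposition cardinality** is $DC=K$.

Zero matrices and repetitions are allowed in (1), since deleting the former and merging the latter increases neither objective. Throughout, $A\ne0$ has entries at most $h$, where $h\ge2$. We put $a_{m0}=a_{m,N+1}=0$.

**Example 1.2.** The matrix

$$\begin{pmatrix}1&3&2\\3&3&3\end{pmatrix}=1\begin{pmatrix}1&1&0\\1&1&1\end{pmatrix}+2\begin{pmatrix}0&1&1\\1&1&1\end{pmatrix}$$

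has a decomposition with $DT=3$ and $DC=2$. Taken alone, the second row is best served by the coefficient 3, which is useless for the first row. The rows therefore cannot be optimized separately.

**Application 1.3 (Multileaf Collimator Sequencing).** In intensity modulated radiotherapy, $A$ is the intensity profile of a beam, rounded to $h$ positive levels. Each $Y^k$ is a setting of the collimator leaves and $\alpha_k$ is its exposure time. Thus $DT$ is the beam-on time and $DC$ is the number of set-ups. The planner wants few set-ups without giving up beam-on time.

The minimal decomposition time is

$$DT^*=\max_m\sum_n\max\{0,\,a_{mn}-a_{m,n-1}\},$$

see Baatar *et al.* (2005). For $DT^*\le T\le\infty$ let $OPT_T$ be the smallest cardinality of a decomposition with $DT\le T$. Then $OPT:=OPT_\infty$ is the optimum of the decomposition cardinality problem, and $T=DT^*$ gives the lexicographic problem.

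Baatar *et al.* (2005) solved the cardinality problem for multiples of binary matrices, proved it strongly $NP$-hard for one row, and proposed heuristics for the general case. Bansal *et al.* (2006) proved $APX$-hardness. Approximation algorithms with ratio $O(\log h)$ are due to Luan *et al.* (2007) and Biedl *et al.* (2009). A single row can be solved in time $f(h)N$ (Cambazard *et al.*, 2012; Biedl *et al.*, 2013). For full matrices, Kalinowski (2009) obtained the running time $O(MN^{2h+2})$. Biedl *et al.* (2013) improved this, but the exponent of $N$ still grows with $h$. To our knowledge it was open whether this growth is necessary, and how close to the optimum one can get without it.

In this paper we answer both questions. Section 2 introduces a linear relaxation. In Section 3 we round it, in time almost linear in $MN$ for fixed $h$, to a decomposition with

$$DT\le T\qquad\text{and}\qquad DC\le OPT_T+O(h^2\log N).$$

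This also gives an approximation scheme whose exponent depends on neither $h$ nor the accuracy. In Section 4 the same rounding determines the worst case cardinality up to $O(h^3)$. Section 5 contains the lower bounds. They show that the relaxation has a gap of order at least $h^2$ and, under standard complexity assumptions, that neither the running time nor the error can be improved much.

All results concern the unconstrained problem, in which every C1 matrix is admissible. The error bounds are asymptotic, and we have not optimized their constants.

# 2 A Linear Relaxation of Decomposition Cardinality

We identify a multiset of numbers from $\{1,\dots,h\}$ with its vector $x\in\mathbb Z_{\ge0}^h$ of multiplicities. For $x\in\mathbb R^h_{\ge0}$ we write

$$|x|:=\sum_v x_v,\qquad \omega(x):=\sum_v v\,x_v .$$

Inequalities, minima, floors and positive parts $(\cdot)^+$ of vectors are taken componentwise. The unit vectors are $e_v$, and $\mathbf 1$ is the vector of ones.

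A decomposition of a row $(a_1,\dots,a_N)$ is a family of weighted non-empty intervals $[\ell,r)$ that sum to the row. Such an interval **starts** at boundary $\ell$ and **ends** at boundary $r$, where boundary $n\in\{1,\dots,N+1\}$ lies between $a_{n-1}$ and $a_n$. The **type** of the decomposition is the multiset of its weights. The following observation is standard, see e.g. Baatar *et al.* (2007).

**Lemma 2.1.** *If $x$ is the multiset of coefficients of the non-zero matrices in a decomposition of $A$, then every row has a decomposition of type at most $x$. Conversely, if $x\in\mathbb Z^h_{\ge0}$ and every row has a decomposition of type at most $x$, then $A$ has a decomposition with $DC\le|x|$ and $DT\le\omega(x)$.*

*Proof.* The first claim follows by restriction to a row. For the second, take $x_v$ matrices with coefficient $v$. In each row, give the intervals of weight $v$ to different ones of them. □

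A boundary $n$ with $a_n\ne a_{n-1}$ is a **marker**. Let $\rho$ be the largest number of markers in a row of $A$. Every marker is an endpoint of some interval, so

$$2\le\rho\le\min\{N+1,\ 2\,OPT\}. \tag{2}$$

**Definition 2.2.** A **path** of a row is a sequence $\pi=(\pi_0,\dots,\pi_{N+1})$ of multisets with $\omega(\pi_n)=a_n$. We put

$$c_n(\pi):=(\pi_n-\pi_{n-1})^+,\qquad y(\pi):=\sum_{n=1}^{N+1}c_n(\pi).$$

The **row polyhedron** is $P:=\operatorname{conv}\{y(\pi):\pi\text{ is a path}\}+\mathbb R^h_{\ge0}$.

A path yields a decomposition of type $y(\pi)$: at boundary $n$, start intervals with weights $c_n(\pi)$ and end intervals with weights $(\pi_{n-1}-\pi_n)^+$. Conversely, in a decomposition of type $y$, the weights covering the successive entries form a path with $y(\pi)\le y$. Hence $P$ is also the convex hull of all types plus $\mathbb R^h_{\ge0}$.

Replacing a run of equal entries by a single entry does not change $P$. A decomposition of the shortened row extends to the original row with the same type. We may therefore treat each row as having at most $\rho+1$ entries.

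With $P_m$ the polyhedron of row $m$, consider

$$LP_T:=\min\{\,|x| : \omega(x)\le T,\ \ x\in P_m\text{ for }m=1,\dots,M\,\}. \tag{3}$$

This is in essence the relaxation of the shortest path model of Cambazard *et al.* (2012). By Lemma 2.1 it is feasible and $LP_T\le OPT_T$.

**Example 2.3.** For $A=\begin{pmatrix}2&0&2\\1&0&0\end{pmatrix}$ we have $P_1=\{x\ge0:x_1+2x_2\ge4\}$ and $P_2=\{x\ge0:x_1\ge1\}$. Thus $LP_\infty=5/2$, attained at $(1,3/2)$, while $OPT=3$.

**Proposition 2.4.** *In time $2^{O(\sqrt h)}MN(\log MN)^{O(1)}$ one can find an optimal solution $x^*$ of (3) and, for each row $m$, a convex combination $\bar x^m\le x^*$ of the vectors $y(\pi)$ of at most $h+1$ explicitly given paths.*

*Proof.* A linear function with a negative coefficient is unbounded below on $P_m$. Minimizing any other linear function is a shortest path problem in a layered network whose $n$-th layer consists of the partitions of $a_n$. Each layer has $2^{O(\sqrt h)}$ nodes.

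For rational polyhedra, optimization and separation reduce to each other in oracle time polynomial in the dimension, the vertex or facet complexity, and the length of the query (Grötschel *et al.*, 1988, Theorem 6.4.9). The vertices of $P_m$ lie in $\{0,\dots,hN\}^h$. We may assume $T\le h^2N$, because $LP_\infty\le DT^*\le hN$ and $\omega(x)\le h|x|$. So all these quantities are $(h\log MN)^{O(1)}$. One application of the theorem separates over each $P_m$, and a second one optimizes over (3). Altogether we use $M(h\log MN)^{O(1)}$ shortest path computations.

Now run the separation algorithm for $P_m$ on $x^*$. Collect the paths returned by its oracle, together with one arbitrary path. Let $P'$ be the convex hull of their vectors plus $\mathbb R_{\ge0}^h$. All oracle answers are also correct for $P'$, so $x^*\in P'$. A basic solution of the explicit system $\sum_i\lambda_iy(\pi^i)\le x^*$, $\sum_i\lambda_i=1$, $\lambda\ge0$ uses at most $h+1$ paths. □

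# 3 Almost Linear Algorithm with Additive Error

We round $x^*$ in three steps. First we imitate the convex combination in each row by switching between its paths at few places. Then we repair the switches without spending time. Finally we find one multiset of coefficients that serves all rows.

For the first two steps, fix a row with $N$ entries, paths $\pi^0,\dots,\pi^h$, and a convex combination $\bar x=\sum_i\lambda_iy(\pi^i)$.

**Definition 3.1.** A **mixture** for $\bar x$ is a partition of $\{1,\dots,N+1\}$ into blocks $B$ of consecutive boundaries, with a probability vector $\lambda^B$ for each block, such that

$$\sum_B\sum_{i}\lambda^B_i\sum_{n\in B}c_n(\pi^i)=\bar x. \tag{4}$$

A block is **fractional** if $\lambda^B$ is not a unit vector. The mixture is **fine** if every fractional block consists of one boundary.

Part (a) of the next lemma adapts the halving method that Alon and Graur (2020) use for necklace splitting.

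**Lemma 3.2.**

*(a) A fine mixture with at most $1+h\lceil\log_2(N+1)\rceil$ blocks can be computed by solving $\lceil\log_2(N+1)\rceil$ linear programs with $O(h^2)$ variables.*

*(b) There is a fine mixture with at most $8h^2+1$ blocks.*

*Proof.* (a) Start with a single block and $\lambda^B=\lambda$. In each round, freeze the blocks that are not fractional and halve every fractional block with more than one boundary. Both halves inherit $\lambda^B$, so (4) remains true.

Let $b\le2h$ be the number of unfrozen blocks. Their vectors $\lambda^B\ge0$ satisfy $b+h$ linear equations, and we replace them by a basic feasible solution of this system. It has at most $b+h$ positive entries, at least one in each block. Hence at most $h$ blocks are fractional.

Each round adds at most $h$ blocks. After $j$ rounds, fractional blocks have length at most $\lceil(N+1)/2^j\rceil$. The data of each system are $\bar x$ and integers of size $O(hN)$, so encoding lengths do not grow from round to round.

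(b) Stromquist and Woodall (1985) proved the following. Given $k$ finite non-atomic measures on an interval and $\theta\in[0,1]$, some union of at most $k$ intervals carries exactly the fraction $\theta$ of each measure.

Let $f_i:[0,N+1)\to\mathbb R_{\ge0}^h$ equal $c_n(\pi^i)$ on $[n-1,n)$. Discard the paths with $\lambda_i=0$, renumber, and put $F_0=f_0$. To obtain $F_i$, apply the theorem to the $2h$ components of $f_i$ and $F_{i-1}$, viewed as densities, with $\theta=\lambda_i/(\lambda_0+\dots+\lambda_i)$. Let $F_i$ equal $f_i$ on the resulting set and $F_{i-1}$ elsewhere. Then $\int F_i=\theta\int f_i+(1-\theta)\int F_{i-1}$.

The last of these functions has integral $\bar x$ and switches between the $f_i$ at no more than $4h^2$ points. If $[n-1,n)$ contains such a point, make $\{n\}$ a block, and let $\lambda_i^{\{n\}}$ be the length of the part of $[n-1,n)$ on which $f_i$ is used. The other boundaries form at most $4h^2+1$ blocks, each of which uses a single path. □

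**Lemma 3.3.** *From a fine mixture with at most $J$ blocks one obtains, in time $h^{O(1)}N$, a decomposition of the row whose type $y$ satisfies*

$$\omega(y)\le\omega(\bar x)\qquad\text{and}\qquad\omega\big((\bar x-y)^+\big)\le2hJ. \tag{5}$$

*Proof.* For each block $B$ choose $i$ with $\lambda_i^B>0$ and put $\pi_n:=\pi_n^i$ for $n\in B$. With $\pi_0=0$ this is a path. Call the first boundary of each block special. If $n\in B$ is not special, then $B$ is not fractional and $c_n(\pi)=c_n(\pi^i)$. So (4) reads

$$\bar x=s+\sum_{n\text{ special}}\bar c_n,\qquad s:=\sum_{n\text{ not special}}c_n(\pi),$$

where $\bar c_n$ is a convex combination of the $c_n(\pi^i)$. In particular,

$$(a_n-a_{n-1})^+\le\omega(\bar c_n)\le h.$$

Take the decomposition given by $\pi$. Split every interval that has a special endpoint into intervals of weight 1. Then, as long as one interval ends and another starts at the same special boundary, join the two. Let $y$ be the resulting type.

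At a special boundary $n$ there are now only starts or only ends, so the weight starting there is $(a_n-a_{n-1})^+$. At every other boundary the starting weight is unchanged. Summing over the boundaries gives $\omega(y)\le\omega(\bar x)$.

An interval counted in $s$ was modified only if it ended at a special boundary. These intervals form a multiset $s'$ with $\omega(s')\le hJ$, and $y\ge s-s'$. Therefore $(\bar x-y)^+\le s'+\sum_{n\text{ special}}\bar c_n$, which has weight at most $2hJ$. □

The rows now use almost the same weights, but their deviations differ. Adding spare coefficients would increase the decomposition time. The next lemma shows that it suffices to break up a few of the largest coefficients.

**Lemma 3.4.** *Let $x\in\mathbb Z_{\ge0}^h$, and let $t\ge\omega(x)$ and $E>0$ be integers. Delete a largest element of $x$ repeatedly, until the deleted weight is at least $3E$ or nothing is left. Call the remainder $z$, and put $X:=z+(t-\omega(z))e_1$. Then*

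$$\omega(X)=t,\qquad |X|\le|x|+(t-\omega(x))+3E+h .$$

*If a multiset $Z$ satisfies $\omega(Z)\le t$ and $\omega((x-Z)^+)\le E$, then the elements of $Z$ are the sums of pairwise disjoint submultisets of $X$.*

*Proof.* The deleted weight is at most $3E+h$, which gives the bound on $|X|$.

Add ones to $Z$ until $\omega(Z)=t$, and regard the elements of $Z$ as bin sizes. It suffices to pack $z$ into these bins, because the $t-\omega(z)$ additional ones then fill the remaining space exactly.

Put each element of $\min\{z,Z\}$ into a bin of its own size. The remaining items $(z-Z)^+$ have weight at most $E$. If there are any, then $z\ne0$, so $\omega(x-z)\ge3E$. The empty bins include

$$Z':=\min\{x-z,\ (Z-z)^+\}\ \ge\ (x-z)-(x-Z)^+ .$$

Thus $\omega(Z')\ge2E$. Since $Z'\le x-z$, every bin in $Z'$ is at least as large as every item.

Place the remaining items into the bins of $Z'$ in non-increasing order. Suppose that an item $v$ fits nowhere. Then every bin of $Z'$ is non-empty, has load at least $v$, and has free space less than $v$. So every such bin is more than half full, and the total load exceeds $E$. This is a contradiction. □

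**Algorithm 3.5 (Decomposition Cardinality under a Time Bound).**

| | |
|---|---|
| **Input:** | *Matrix $A$ with entries at most $h$, bound $T\ge DT^*$* |
| **Output:** | *Decomposition of $A$ with $DT\le T$, each C1 matrix given by its intervals* |
| *(1.)* | *Replace each run of equal entries in a row by one entry.* |
| *(2.)* | *Compute $x^*$ and $\bar x^1,\dots,\bar x^M$ (Proposition 2.4).* |
| *(3.)* | *Set $J:=1+h\lceil\log_2(\rho+2)\rceil$ and $E:=2hJ+h(h+1)/2$.* |
| *(4.)* | *For each row $m$, compute a decomposition of type $y^m$ from $\bar x^m$ (Lemmas 3.2(a) and 3.3). Set $Z^m:=y^m+\lfloor x^*-\bar x^m\rfloor$.* |
| *(5.)* | *Compute $X$ from $x:=\lfloor x^*\rfloor$, $t:=\lfloor\omega(x^*)\rfloor$ and $E$ (Lemma 3.4).* |
| *(6.)* | *In each row $m$, split the intervals according to the packing of $X$ into $Z^m$.* |
| *(7.)* | *Undo (1.) and combine the rows (Lemma 2.1).* |

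**Theorem 3.6.** *For every $T\ge DT^*$, Algorithm 3.5 runs in time $2^{O(\sqrt h)}MN(\log MN)^{O(1)}$ and finds a decomposition with*

$$DT\le T\qquad\text{and}\qquad DC\le LP_T+10h^2\lceil\log_2(\rho+2)\rceil .$$

*Moreover, $LP_T\le OPT_T\le LP_T+52h^3$, independently of $M$ and $N$.*

*Proof.* Let $\sigma:=\omega(\mathbf 1)=h(h+1)/2$. Then $0\le t-\omega(x)\le\sigma$. By (5),

$$\omega(Z^m)\le\omega(\bar x^m)+\omega(x^*-\bar x^m)=\omega(x^*),$$

so $\omega(Z^m)\le t$ by integrality. Furthermore $x-Z^m\le\bar x^m-y^m+\mathbf 1$, so (5) gives

$$\omega\big((x-Z^m)^+\big)\le2hJ+\sigma=E.$$

Thus Lemma 3.4 applies to every $Z^m$. Since $y^m\le Z^m$, step (6.) leaves each row with a decomposition of type at most $X$. By Lemma 2.1 we get $DT\le t\le T$ and

$$DC\le|x^*|+\sigma+3E+h=LP_T+6hJ+2h^2+3h. \tag{6}$$

As $h\ge2$ and $\rho\ge2$, the value of $J$ in step (3.) gives the first bound. Using Lemma 3.2(b) in step (4.), we may take $J=8h^2+1$ in (6), which gives the second.

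Since $t\le h^2N$, all steps other than (2.) take time $MN(h\log MN)^{O(1)}$. □

By (2), the error is at most $10h^2\lceil\log_2(2\,OPT_T+2)\rceil$. So for fixed $h$ the relative error tends to zero as the optimum grows.

**Corollary 3.7.** *For $0<\varepsilon\le1$ and $T\ge DT^*$, a decomposition with $DT\le T$ and $DC\le(1+\varepsilon)OPT_T$ can be found in time $(h/\varepsilon)^{O(h)}MN(\log MN)^{O(1)}$.*

*Proof.* If $10h^2\lceil\log_2(\rho+2)\rceil\le\varepsilon\rho/2$, use Theorem 3.6 and (2). Otherwise $\rho\le(h/\varepsilon)^{O(1)}$, and we solve the problem exactly. We have $OPT_T\le DT^*\le h\rho$. Dynamic programming in the layered network lists, for each row, all vectors $y(\pi)$ in $\{0,\dots,h\rho\}^h$. We then test every $x$ in this box with $\omega(x)\le T$ by Lemma 2.1. □

# 4 Worst Case Decomposition Cardinality

Let $H_h:=1+\frac12+\dots+\frac1h$. Biedl *et al.* (2009, Lemma 4) showed that the matrix with rows $(v,0,v,0,\dots,v)$, $v=1,\dots,h$, has $OPT\ge H_h\rho/2$. They conjectured that no row is worse than these: for fixed $h$, every row with $\rho$ markers should have a decomposition with at most $\rho/(2v)+O(1)$ intervals of weight $v$, for all $v$ simultaneously (their Conjecture 1). They proved this for $h\le3$.

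By Section 3 it suffices to prove a fractional version. We use the Feller coupling for the cycle lengths of random permutations (see Arratia *et al.*, 1992) and derive the facts about it that we need.

**Lemma 4.1.** *If a row has $\rho$ markers, then $\frac\rho2\left(1,\frac12,\dots,\frac1h\right)$ lies in its polyhedron $P$.*

*Proof.* We may assume $\rho>0$. Select each level $j=0,1,\dots,h$ independently with probability $1/(j+1)$. For $0\le a\le h$, cut $[0,a]$ at the selected levels, and let $\Pi(a)$ be the multiset of the lengths of the pieces.

For $j<k$, the probability that $j$ is selected and $j+1,\dots,k-1$ are not is

$$\frac1{j+1}\prod_{i=j+1}^{k-1}\frac i{i+1}=\frac1k .$$

Hence for $v\le a$ the last piece of $[0,a]$ has length $v$ with probability $1/a$, and

$$\mathbb E\,\Pi(a)_v=\frac1a+\sum_{k=v}^{a-1}\frac1{k(k+1)}=\frac1v. \tag{7}$$

Consider the random path $\pi_n:=\Pi(a_n)$ and a marker between entries $a<a'$, in either order. The only piece of $[0,a]$ that can fail to be a piece of $[0,a']$ is the last one, and it fails exactly if $a$ is not selected. For each $v\le a$, a piece of length $v$ is lost in this way with probability $\frac1a\cdot\frac a{a+1}=\frac1{a+1}$.

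By (7), the expected number of pieces of length $v$ that belong only to $[0,a']$ is then also $1/(a+1)$ for $v\le a$. For $v>a$ it is at most $1/v$. So the expected number of endpoints of intervals of weight $v$ at this marker is at most

$$\mu^a_v:=\begin{cases}2/(a+1)&\text{if }v\le a,\\ 1/v&\text{if }v>a.\end{cases}$$

There are no endpoints at other boundaries, and each interval has two endpoints. Hence $x:=\frac12\sum\mu^a\in P$, where the sum runs over the markers and $a$ is the smaller entry at each marker.

We now split some intervals. Given $0\le\gamma\le x$, define a linear map by

$$\Phi(e_u):=(1-\theta_u)e_u+\theta_u\,\mathbb E\,\Pi(u),\qquad\theta_u:=\gamma_u/x_u .$$

For a type $y$, the vector $\Phi(y)$ is the expected type after splitting each interval of weight $u$, with probability $\theta_u$, into intervals with weights $\Pi(u)$. Also, $\Phi$ maps $\mathbb R^h_{\ge0}$ into itself. Hence $\Phi(P)\subseteq P$, and

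$$\Phi(x)=x-\gamma+\sum_u\gamma_u\,\mathbb E\,\Pi(u)\in P.$$

Choose $\gamma:=\frac12\sum\gamma^a$, where $\gamma_u^a=1/(a+1)$ for $u\le a$ and $\gamma^a_u=0$ otherwise. For $v\le a$, a marker contributes

$$\frac1{a+1}+\frac{a-v+1}{a+1}\cdot\frac1v=\frac1v$$

to $2\Phi(x)_v$. For $v>a$ it also contributes $1/v$. Thus $\Phi(x)_v=\rho/(2v)$. □

**Theorem 4.2.** *Every row with entries at most $h$ and at most $\rho$ markers has a decomposition with at most $\rho/(2v)$ intervals of weight $v$ for $v=2,\dots,h$, and at most $\rho/2+17h^3$ intervals of weight 1. Consequently,*

$$OPT\le H_h\,\rho/2+17h^3 .$$

*The maximum of $OPT$ over all matrices with $N$ columns, any number of rows and entries at most $h$ is $H_hN/2+O(h^3)$.*

*Proof.* Let $x_v:=\rho/(2v)$. By Lemma 4.1 we have $x\in P$. Taking a basic solution as in Proposition 2.4, we get a convex combination $\bar x\le x$ of the vectors of at most $h+1$ paths.

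Lemmas 3.2(b) and 3.3 give a type $y$ that satisfies (5) with $J=8h^2+1$. The two inequalities in (5) imply $\omega((y-\bar x)^+)\le2hJ$. Therefore

$$\omega\big((y-\lfloor x\rfloor)^+\big)\le2hJ+h(h+1)/2\le17h^3 .$$

Splitting these excess intervals into intervals of weight 1 leaves a type at most $\lfloor x\rfloor+17h^3e_1$. The bound on $OPT$ follows from Lemma 2.1. The last claim follows from $\rho\le N+1$ and the example above. □

# 5 Smaller Error or Running Time is Hard

All matrices in this section have two rows. An algorithm has **error** $g$ if it returns a decomposition with $DT\le T$ and $DC\le OPT_T+g$. The hardness results hold both for $T=\infty$ and for $T=DT^*$, and $f$ denotes an arbitrary computable function.

We use the following known facts (Impagliazzo *et al.*, 2001; Cygan *et al.*, 2015, Chapters 13 and 14). Under ETH, 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$. Finding a $k$-clique in a $k$-partite graph $(V,\mathcal E)$ is $W[1]$-hard with respect to $k$ and, under ETH, impossible in time $f(k)|V|^{o(k)}$.

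The first row will prescribe a supply of coefficients. For a multiset $X=\{\alpha_1,\alpha_2,\dots\}$ and a row $b$, let $A(X,b)$ have the rows $(\alpha_1,0,\alpha_2,0,\dots)$ and $b$, padded with zeros.

**Lemma 5.1.**

*(a) If $b$ has a decomposition of type at most $X$, then $A(X,b)$ has $OPT_T=|X|$ for all $T\ge DT^*$.*

*(b) If $A(X,b)$ has $OPT\le|X|+g$, then $b$ has a decomposition whose type is at most $X$ once at most $2g$ intervals, called **wild**, are disregarded.*

*Proof.* The first row forces $DC\ge|X|$ and $DT\ge\omega(X)$, so (a) follows from Lemma 2.1.

For (b), note that no C1 matrix covers two non-zero entries of the first row. So at most $g$ of these entries are covered more than once. Each of the others equals the coefficient of its own matrix, and at most $2g$ matrices remain. □

The bounds on the error come from the following problem.

**Vector Cover (VC)**

Input: Vectors $u^1,\dots,u^p\in\mathbb Z_{\ge0}^d$ with sum $U$, an integer vector $D$ with $\mathbf 1\le D\le U$, and an integer $0\le s\le p$, all in unary.

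Output: Is $\kappa\le s$, where $\kappa$ is the smallest size of a set $S\subseteq\{1,\dots,p\}$ with $\sum_{j\in S}u^j\ge D$?

**Lemma 5.2.** *Let $\Delta:=d+1$. From an instance of VC one can construct in polynomial time a matrix $A(X,b)$ with largest entry $h=5\Delta-1$ and the following properties.*

*(a) If $\kappa\le s$, then $OPT_T=|X|$ for all $T\ge DT^*$.*

*(b) If some $\xi\in[0,1]^p$ has $\sum_j\xi_j\le s$ and $\sum_j\xi_ju^j\ge D$, then $LP_\infty\le|X|$.*

*(c) If $OPT\le|X|+g$ with $g\le\Delta^2$, then $\kappa\le s+2g/\Delta$.*

*Proof.* Let $L:=2\big(\Delta(p+s)+2\Delta^2\big)+1$. The row $b$ has one section for each $u^j$, of the form

$$1,2,\dots,\Delta,\quad\text{(middle part)},\quad\Delta,\dots,2,1,0 .$$

The middle part consists of $Lu_i^j$ copies of the pair $(3\Delta,\,4\Delta+i)$ for each $i=1,\dots,d$. The supply $X$ is as follows.

| weight | $1$ | $2\Delta$ | $3\Delta$ | $3\Delta+i$ | $4\Delta+i$ |
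|---|---|---|---|---|---|
| copies | $\Delta(p+s)$ | $L\sum_iU_i$ | $L\sum_iU_i$ | $L(U_i-D_i)$ | $LU_i$ |

A section can be decomposed in two ways. In the first, $\Delta$ nested unit intervals run from one ramp to the other, and each pair is completed by weights $2\Delta$ and $3\Delta+i$. In the second, each ramp has its own $\Delta$ unit intervals, and each pair uses weights $3\Delta$ and $4\Delta+i$.

Using the second way for the sections of an optimal set $S$, and the first way for the others, proves (a) by Lemma 5.1. Using the second way for section $j$ with probability $\xi_j$ gives an expected type at most $X$, which proves (b).

For (c), take the decomposition from Lemma 5.1(b). Call an interval light if it is wild or has weight 1. There are at most $\Delta(p+s)+2g$ light intervals. All other intervals have weights from the table that are at least $2\Delta$, so they cover no entry of a ramp. No interval meets two sections.

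A light interval starts at each of the $\Delta$ steps $0\to1,\dots,\Delta-1\to\Delta$ of a section. Likewise, one ends at each of the steps $\Delta\to\Delta-1,\dots,1\to0$. Let $S$ be the set of sections in which some entry of the middle part is covered by no light interval. Every section contains at least $\Delta$ light intervals, and those in $S$ contain at least $2\Delta$. Hence

$$|S|\le s+2g/\Delta .$$

It remains to show that $S$ covers $D$. Call a pair quiet if no light interval has an endpoint between its two entries. Fewer than $L$ pairs are not quiet.

Consider a quiet pair $(3\Delta,4\Delta+i)$ in a section outside $S$. The light intervals contribute the same amount $\beta>0$ to both entries. The first entry forces $3\Delta-\beta\in\{0,2\Delta\}$. The case $\beta=3\Delta$ is impossible, because it leaves $\Delta+i\in(0,2\Delta)$ in the second entry. So $\beta=\Delta$, and the remainder $3\Delta+i<4\Delta$ of the second entry is the weight of a single interval that is not light.

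Such an interval cannot cover an entry $3\Delta$, so different pairs use different intervals. Comparing with the supply gives

$$L\sum_{j\notin S}u_i^j-L<L(U_i-D_i).$$

By integrality, $\sum_{j\in S}u_i^j\ge D_i$ for every $i$. □

**Corollary 5.3.** *For infinitely many $h$ there is a two-row matrix with $N=h^{O(1)}$ and*

$$OPT-LP_\infty\ge(h+1)(h-4)/100 .$$

*Proof.* Take $d=p$ even, $u^j=2e_j$, $D=\mathbf 1$ and $s=d/2$. Lemma 5.2(b) applies with $\xi_j=1/2$, while $\kappa=d$. By (c), $OPT-|X|\ge\Delta d/4$, which is the stated value. □

On these matrices Theorem 3.6 bounds the gap by $O(h^2\log h)$, so our analysis of the relaxation is tight up to the logarithm. The next theorem applies to all algorithms.

**Theorem 5.4.** *The following statements hold for matrices with two rows.*

*(a) The decomposition cardinality problem is $W[1]$-hard with respect to $h$. Under ETH it cannot be solved in time $f(h)N^{o(h)}$.*

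*(b) Let $g(h)=o(h^2)$ be a computable integer function. Unless $FPT=W[1]$, no algorithm with running time $f(h)N^{O(1)}$ has error $g(h)$.*

*(c) There is $\eta>0$ such that, under ETH and for every $\delta>0$, no algorithm with running time $2^{O(h^{1-\delta})}N^{O(1)}$ has error $\eta h^2$, even if $N$ is bounded by a fixed polynomial in $h$.*

*Proof.* (a) We encode a clique by $O(k)$ sums, in the spirit of Abboud *et al.* (2014). Let a $k$-partite graph have vertices $1,\dots,|V|$ and classes $V_1,\dots,V_k$, where $k\ge2$. Introduce binary variables $z_v$ and $z_e$ for its vertices and edges, and write $\deg(v):=\sum_{e\ni v}z_e$. For each class impose

$$\sum_{v\in V_i}z_v=1,\qquad\sum_{v\in V_i}v^r\big(\deg(v)-(k-1)z_v\big)=0\quad(r=0,1,2). \tag{8}$$

A $k$-clique gives a solution with $s:=k+\binom k2$ ones. Conversely, take any solution and let $v_i$ be its chosen vertex in $V_i$. Then (8) implies $\sum_{v\in V_i}\deg(v)(v-v_i)^2=0$. So all chosen edges join chosen vertices, and the equation for $r=0$ gives $\deg(v_i)=k-1$. The $v_i$ therefore form a clique.

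The coefficients in (8) have absolute value at most $C:=k|V|^2$. Replace each equation $a\cdot z=\beta$ by the two inequalities

$$(C\mathbf 1\pm a)\cdot z\ge Cs\pm\beta .$$

A vector $z$ with at most $s$ ones satisfies both if and only if it has exactly $s$ ones and $a\cdot z=\beta$. If there are fewer than $s$ variables, or if $z=\mathbf 1$ violates an inequality, there is no clique. Otherwise we have a VC instance of polynomial size with $d=8k$, and $\kappa\le s$ holds exactly if there is a $k$-clique. Lemma 5.2 with $g=0$ gives an equivalent matrix with $h=40k+4$.

(b) Take $R$ copies of this VC instance on disjoint sets of coordinates. This replaces $d,s,\kappa$ by $8kR,Rs,R\kappa$. Now $\Delta=8kR+1$ and $R\Delta\ge\Delta^2/(9k)$. Since $g(h)=o(h^2)$, we can compute from $k$ alone an $R$ with $2g(5\Delta-1)<R\Delta$.

If there is a clique, the algorithm returns at most $|X|+g(h)$ matrices. Conversely, if it does so, Lemma 5.2(c) gives $R\kappa<Rs+R$, and there is a clique.

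(c) We use the PCP theorem of quasi-linear size (Dinur, 2007), combined with the linear reduction to bounded occurrence of Papadimitriou and Yannakakis (1991). These give constants $0<\gamma\le1\le B$ and a polynomial reduction with the following properties. A 3-SAT formula with $m$ clauses is mapped to one with $m'\le m(\log m)^{O(1)}$ clauses and $s\le3m'$ variables, each occurring at most $B$ times. Satisfiable formulas stay satisfiable. Otherwise every assignment violates at least $\gamma m'$ clauses.

Build a VC instance with one coordinate for each variable and each clause, and $D=\mathbf 1$. Each literal gives a binary vector that covers its variable and the clauses containing the literal. If the formula is satisfiable, then $\kappa\le s$. Otherwise $\kappa\ge s+\gamma m'/B$, because a cover contains an assignment and its remaining literals must cover the violated clauses.

We have $\Delta\le5m'$ and $h<5\Delta$. So in the unsatisfiable case Lemma 5.2(c) gives

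$$OPT-|X|\ge\frac{\gamma\Delta^2}{10B}>\eta h^2,\qquad\eta:=\frac{\gamma}{250B}.$$

Here $N=h^{O(1)}$ and $h\le m(\log m)^{O(1)}$. An algorithm as in (c) would therefore solve 3-SAT in time $2^{o(m)}$. □

Finally we show that, under ETH, the factor $2^{O(\sqrt h)}$ in Theorem 3.6 is needed even for much larger errors.

**Theorem 5.5.** *Fix $C\ge0$ and $0<\delta\le1$. Under ETH, no algorithm for two-row matrices with running time $2^{o(\sqrt h)}N^{O(1)}$ has error $h^CN^{1-\delta}$.*

*Proof.* Call an orientation of an edge-weighted multigraph **balanced** if the entering and leaving weights agree at every vertex. We first give a linear reduction from 3-SAT to the existence of such an orientation. A similar reduction appears in Garg and Tamassia (2001).

The standard linear reduction turns a formula with $m$ clauses into an instance of Not-All-Equal 3-SAT. Give each occurrence of a variable its own copy. Force successive copies $x,x'$ to be equal by the clause $(x,\bar x',\bar x')$. Now each variable occurs at most four times, counted with multiplicity.

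For each variable $x$, join two vertices $x,\bar x$ by an edge whose weight is the number of its occurrences. For each clause $Q$, join two vertices $Q,\bar Q$ by a unit edge. For each occurrence of a literal $\lambda$ in $Q$, add unit edges $Q\lambda$ and $\bar Q\bar\lambda$.

In a balanced orientation, the clause edges at a literal vertex all leave it or all enter it, and $x,\bar x$ behave oppositely. Call a literal true if they leave it. Balance at $Q$ then implies that its three literals are not all equal. Conversely, a not-all-equal assignment orients all edges except those of the form $Q\bar Q$. The vertices $Q$ and $\bar Q$ then have opposite imbalances $\pm1$, which the edge $Q\bar Q$ removes.

So under ETH the existence of a balanced orientation cannot be decided in time $2^{o(q)}$ for loopless multigraphs with edges $e=1,\dots,q$, weights $1\le w_e\le4$ and weighted degrees at most 8.

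List the $2q$ incidences of vertices and edges, one vertex after another. Let edge $e$ appear at positions $\ell_e<r_e$. Call position $n$ a checkpoint if $n=0$ or if it is the last incidence of a vertex. We define

- $\nu_n:=\sum\{25e:\ \ell_e\le n<r_e\}$ for $n=0,\dots,2q$,
- $\Lambda:=q(25q+4)$ and $F:=\Lambda+17$,
- $b_n:=\nu_n$ at checkpoints and $b_n:=\nu_n+F$ elsewhere.

The row $b$ consists of $2R$ copies of $(b_1,\dots,b_{2q})$, where $R$ is chosen below. Each copy ends with a zero. The supply $X$ has $R$ copies of each **edge weight** $25e\pm w_e$ and $4qR$ copies of each **filler** $F-8,\dots,F+8$. Thus $h=O(q^2)$ and $N=O(qR)$.

Encode an orientation by signs, with $\varepsilon_e=1$ if $e$ leaves the vertex that is listed first and $\varepsilon_e=-1$ otherwise. Put

$$o_n:=\sum\{\varepsilon_ew_e:\ \ell_e\le n<r_e\}.$$

Each incidence increases this sum by $w_e$ if $e$ leaves the vertex and decreases it by $w_e$ otherwise. So the orientation is balanced exactly if $o_n=0$ at all checkpoints, and in that case $|o_n|\le8$ everywhere.

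**Claim:** If there is a balanced orientation, then $OPT_T=|X|$ for all $T\ge DT^*$. Otherwise $OPT\ge|X|+R/(q+1)$.

Given a balanced orientation, decompose a copy into the intervals $[\ell_e,r_e)$ with weights $25e+\varepsilon_ew_e$, and add one filler $F-o_n$ at each position that is not a checkpoint. Use this orientation in $R$ copies and its reverse in the other $R$. The type is at most $X$, and Lemma 5.1(a) applies.

Now let $OPT=|X|+g$ and take the decomposition from Lemma 5.1(b). At least $2R-2g$ copies contain no wild interval. Suppose that one of them uses at most $q$ edge weights, and let $\mu_n\le\Lambda$ be their total at position $n$.

At a checkpoint we have $b_n\le\Lambda<F-8$, so there is no filler and $\mu_n=\nu_n$. At any other position we have $\Lambda<b_n<2(F-8)$, so there is exactly one filler and $|\mu_n-\nu_n|\le8$.

Hence $\mu_n-\mu_{n-1}$ is within 16 of $25e$ if $n=\ell_e$, and within 16 of $-25e$ if $n=r_e$. In particular, each of the $2q$ boundaries carries an endpoint of an interval with an edge weight. There are at most $2q$ such endpoints, so each boundary carries exactly one.

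The interval at $\ell_e$ therefore starts there. Its weight is within 16 of $25e$, so it equals $25e+\varepsilon_ew_e$ for some sign $\varepsilon_e$. It ends where $\mu$ drops by this amount, which can only be at $r_e$. For these signs, $o_n=\mu_n-\nu_n$ vanishes at all checkpoints, so the orientation is balanced.

If there is no balanced orientation, every copy without wild intervals must thus use at least $q+1$ edge weights. The supply gives $(2R-2g)(q+1)\le2Rq$, that is, $g\ge R/(q+1)$. This proves the claim.

Choose $R=q^{O(1)}$ so large that $h^CN^{1-\delta}<R/(q+1)$. An algorithm as in the theorem would then decide the orientation problem in time $2^{o(q)}$. □

One gap remains open. As a function of $h$ alone, the largest value of $OPT-LP_\infty$ lies between $\Omega(h^2)$ and $O(h^3)$, and we do not know whether the logarithm in Theorem 3.6 can be removed.

# References

Abboud, A., Lewi, K., and Williams, R. (2014). Losing weight by gaining edges. In *Proceedings of ESA 2014*, Lecture Notes in Computer Science 8737, pages 1–12.

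Alon, N. and Graur, A. (2020). Efficient splitting of measures and necklaces. arXiv:2006.16613.

Arratia, R., Barbour, A., and Tavaré, S. (1992). Poisson process approximations for the Ewens sampling formula. *Annals of Applied Probability*, **2**, 519–535.

Baatar, D., Hamacher, H., Ehrgott, M., and Woeginger, G. (2005). Decomposition of integer matrices and multileaf collimator sequencing. *Discrete Applied Mathematics*, **152**, 6–34.

Baatar, D., Boland, N., Brand, S., and Stuckey, P. (2007). Minimum cardinality matrix decomposition into consecutive-ones matrices: CP and IP approaches. In *Proceedings of CPAIOR 2007*, Lecture Notes in Computer Science 4510, pages 1–15.

Bansal, N., Coppersmith, D., and Schieber, B. (2006). Minimizing setup and beam-on times in radiation therapy. In *Proceedings of APPROX 2006*, Lecture Notes in Computer Science 4110, pages 27–38.

Biedl, T., Durocher, S., Hoos, H., Luan, S., Saia, J., and Young, M. (2009). Improved approximation algorithms for segment minimization in intensity modulated radiation therapy. arXiv:0905.4930. See also *Information Processing Letters*, **111** (2011), 326–333.

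Biedl, T., Durocher, S., Engelbeen, C., Fiorini, S., and Young, M. (2013). Faster optimal algorithms for segment minimization with small maximal value. *Discrete Applied Mathematics*, **161**(3), 317–329.

Cambazard, H., O'Mahony, E., and O'Sullivan, B. (2012). A shortest path-based approach to the multileaf collimator sequencing problem. *Discrete Applied Mathematics*, **160**(1–2), 81–99.

Cygan, M., Fomin, F., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. (2015). *Parameterized Algorithms*. Springer, Cham.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, **54**(3), Article 12.

Garg, A. and Tamassia, R. (2001). On the computational complexity of upward and rectilinear planarity testing. *SIAM Journal on Computing*, **31**, 601–625.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

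Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, **63**, 512–530.

Kalinowski, T. (2009). The complexity of minimizing the number of shape matrices subject to minimal beam-on time in multileaf collimator field decomposition with bounded fluence. *Discrete Applied Mathematics*, **157**, 2089–2104.

Luan, S., Saia, J., and Young, M. (2007). Approximation algorithms for minimizing segments in radiation therapy. *Information Processing Letters*, **101**, 239–244.

Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, **43**, 425–440.

Stromquist, W. and Woodall, D. (1985). Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, **108**, 241–248.
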